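\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tx}{\tilde x}
\newcommand{\one}{\mathbf 1}

\title{Two Passes of Constraint Values Are Necessary and Sufficient\\ for Optimal Finite-sum Function Constrained Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

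\begin{abstract}
This paper asks how many function values a first-order method needs to minimize an average of $m$ smooth convex functions subject to $N$ smooth convex constraints, each an average of $n$ components. Without constraints no values are needed, whereas standard methods for function constraints use them in every iteration. We show that two passes over the constraint values, that is, $2n$ component evaluations, suffice for any accuracy $\epsilon$ and any $N$. The leading term of the resulting gradient complexity is $O(\sqrt{(m+n)\log(2N)/\epsilon})$. The number $2n$ is exact: with one evaluation fewer, every randomized method needs order $\epsilon^{-2/3}$ gradients. More generally, for fixed $N$, $m\le n$ and $\epsilon$ below $1/n$ by a polylogarithmic factor, the optimal gradient complexity with $2n-s$ values is $\Theta(\sqrt{n/\epsilon}+(s^2/(n\epsilon))^{2/3})$ for every $0\le s\le n$. With fewer than $n$ values, no number of gradients suffices.
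\end{abstract}

\section{Introduction.}
We study the function constrained problem
\begin{equation}\label{eq:prob}
\min_{x\in X}\ f(x):=\frac1m\sum_{i=1}^m f_i(x)\qquad\text{s.t.}\qquad g(x):=\frac1n\sum_{j=1}^n g_j(x)\le 0,
\end{equation}
where $X\subset\R^d$ is compact and convex, and $f_i:\R^d\to\R$ and $g_j:\R^d\to\R^N$ are smooth and convex. Neyman--Pearson classification is a standard example with $N=1$. We write $q=m+n$.

When the function constraints are absent, variance reduction \cite{JZ} and its accelerated forms \cite{AZ,ZSC,LLZ} reach accuracy $\epsilon$ with $\widetilde O(m+\sqrt{m/\epsilon})$ component gradients. Woodworth and Srebro \cite{WS} proved a matching lower bound. None of these methods evaluates a function value.

With function constraints some values are indispensable, because adding a constant to $g$ changes the solution but no gradient. Standard methods use values about as often as gradients. The ConEx method \cite{BDL} uses $O(1/\epsilon^2)$ sampled values and gradients. Lin et al.\ \cite{LMY} combine level-set methods with variance reduction. The ACGD method of Zhang and Lan \cite{ZL} attains the optimal deterministic rate of $O(1/\sqrt\epsilon)$ iterations and evaluates $g$ in each of them. Lu and Xiao \cite{LX} reach $O(m\log m+\sqrt{m/\epsilon})$ objective gradients, with a sure bound on the constraint violation, but evaluate the full constraint Jacobian $\widetilde O(m\epsilon^{-1/2}+m^{1/4}\epsilon^{-5/4})$ times. Closest to this paper is the VaRAn-ConEx method of Gharehmohammadlou and Boob \cite{GB}, which applies variance reduction to both sums in \eqref{eq:prob}. They obtain gradient complexity $O(\sqrt q/\epsilon)$, under an extra assumption on the root mean square step length when $n>1$. Their method computes $g$ exactly once per epoch and samples its values in every step.

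The dual update in \cite{GB} adds two terms. One estimates $g(x_t)$ from values. The other is the extrapolation $\nabla g_j(x_{t-1})(x_t-x_{t-1})$, which predicts a change in $g$ from a gradient alone. We ask how far terms of the second kind can replace those of the first:
\begin{quote}
\emph{How many constraint values does a method with optimal gradient complexity need?}
\end{quote}
We are not aware of earlier work on this question. It measures the information that separates constrained from unconstrained optimization. It is also an idealization of settings in which values are harder to obtain than gradients. For example, the gradient of a log-partition function is an expectation, while its value is commonly found by integrating gradients along a path \cite{GM}.

We prove that the answer is exactly $2n$, and we determine the price of every smaller budget (Theorems \ref{thm:upper} and \ref{thm:lower}, Corollary \ref{cor}). The answer is of interest already for $m=n=1$. Up to factors logarithmic in $N$, the gradient complexity of ACGD can be attained with two evaluations of $g$ in total, instead of order $1/\sqrt\epsilon$. Our method also improves the gradient complexity of \cite{GB} from $\sqrt q/\epsilon$ to $\sqrt{q/\epsilon}$, and it assumes nothing about the iterates. Table \ref{tab} compares the bounds.

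\begin{table}[H]
\centering
\caption{Component evaluations for fixed $N$ (leading terms as $\epsilon\to0$)}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Method & Values of $g_j$ & Gradients\\ \hline
ConEx \cite{BDL} & $O(1/\epsilon^2)$ & $O(1/\epsilon^2)$\\
VaRAn-ConEx \cite{GB} & $O(\sqrt q/\epsilon)$ & $O(\sqrt q/\epsilon)$\\
ACGD \cite{ZL} & $O(n/\sqrt\epsilon)$ & $O(q/\sqrt\epsilon)$\\ \hline
This paper & $2n$ & $O(\sqrt{q/\epsilon})$\\
(tight for $m\le n$) & $2n-s$, $\ 1\le s\le n$ & $O(\sqrt{q/\epsilon}+(s^2/(n\epsilon))^{2/3})$\\
 & fewer than $n$ & no number suffices\\ \hline
\end{tabular}
\end{table}

The obvious way to avoid values is to integrate gradients. Randomized integration of a Lipschitz derivative from $G$ nodes has error of order $G^{-3/2}$ \cite{Ba,Ha}, which is too large for the accelerated rate $G^{-2}$. Our main observation is that the error along a chord can be charged to the Jensen gap of $g$ on that chord. Moving only to the midpoint of the chord gains this gap in every constraint, active or not, and the two effects cancel. Roughly, one exact evaluation then lets us \emph{divide} the current error by $G^{3/2}$. Doing so once falls short of the accelerated rate, and doing so twice is enough.

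The other ingredients have precedents. The coupling with a snapshot and the primal variance bound follow \cite{AZ,ZSC}. Linearized constraints are kept inside the subproblem as in \cite[Section 2.3]{Ne} and \cite{ZL}, and first-order corrected estimators of a finite-sum mapping appear in \cite{ZX}. Our quadrature is stratified sampling \cite{Ha}. Its adaptive form is in the spirit of Novak's rule for monotone functions \cite{No} and the bisection scheme of \cite{BS}. The lower bound uses Bakhvalov's random bumps \cite{Ba}.

\paragraph{Outline.} Section \ref{sec:not} fixes the notation and the oracle model. Section \ref{sec:method} presents and analyzes the method. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:con} concludes.

\subsection{Notation and preliminaries.}\label{sec:not}
The norm $\|\cdot\|$ is Euclidean, and $X$ has diameter at most $D$. A superscript $r$ denotes a coordinate of a constraint vector, $\one_r$ is a unit vector, and $\max v$ is the largest coordinate of $v$. Inequalities, squares and square roots of vectors are coordinatewise. A scalar added to a vector is added to every coordinate. The rows of $\nabla g_j$ are the gradients $\nabla g_j^r$.

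Each $f_i$ is convex and $L_f$-smooth on $\R^d$, and each $g_j^r$ is convex and $L_g$-smooth on $\R^d$. No bound on the gradients is needed. A \emph{gradient query} returns $\nabla f_i(x)$ or $\nabla g_j(x)$, and a \emph{value query} returns $g_j(x)$, for a chosen index and a chosen $x\in X$. Methods may be randomized and adaptive, and query budgets must hold in every run. Values of $f$ play no role: our method never uses them, and in our lower bounds $f$ is known.

Put $\nu=1+\log(2N+2)$. We use two standard facts.

\begin{proposition}\label{prop}
\textup{(i)} If $\varphi$ is convex and $1$-smooth on $\R^d$, then
\begin{align}
\|\nabla\varphi(x)-\nabla\varphi(y)\|^2&\le 2\big[\varphi(x)-\varphi(y)-\ip{\nabla\varphi(y)}{x-y}\big],\label{eq:coco}\\
\|\nabla\varphi(x)-\nabla\varphi(y)\|^2&\le 8\big[\tfrac12\varphi(x)+\tfrac12\varphi(y)-\varphi(\tfrac{x+y}2)\big].\label{eq:mid}
\end{align}
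\textup{(ii)} Let $\theta>0$. Consider at most $2N+2$ processes $(Y_k)$ with $Y_0=0$ such that each $\exp(\theta Y_k)$ is a supermartingale. Their maximum $\xi\ge0$, over all processes and times, satisfies $\E\xi\le\nu/\theta$.
\end{proposition}
\begin{proof}
Part (i) is contained in \cite[Theorem 2.1.5]{Ne}. For (ii), Ville's inequality gives $\Pr(\xi>t)\le\min\{1,(2N+2)e^{-\theta t}\}$, and we integrate over $t\ge0$.
\end{proof}

\section{Variance-reduced chord integration method.}\label{sec:method}
Let $\Gamma(x,\lambda)=f(x)+\ip{\lambda}{g(x)}$, and let $\nabla\Gamma$ be its gradient in $x$.

\begin{assumption}\label{ass}
The function $\Gamma$ has a saddle point $(x^*,\lambda^*)$ on $X\times\R^N_+$, and a positive number $\Lambda\ge2\|\lambda^*\|_1$ is known.
\end{assumption}

\begin{definition}
Let $f^*=f(x^*)$ and $P(x)=f(x)-f^*+\Lambda\max[g(x)]_+$. A random point $x\in X$ is an \emph{$\epsilon$-solution} if $\E P(x)\le\epsilon$.
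\end{definition}

The saddle point property gives $f(x)-f^*\ge-\|\lambda^*\|_1\max[g(x)]_+$. Hence
\begin{equation}\label{eq:P}
|f(x)-f^*|\le P(x),\qquad \max[g(x)]_+\le 2P(x)/\Lambda .
\end{equation}
Also $\Gamma(x,\lambda^*)-\Gamma(x^*,0)\le P(x)$, so $P$ bounds the gap criterion of \cite{GB} as well. Define
\[
L=L_f+\Lambda L_g,\qquad \kappa=LD^2/\epsilon,\qquad H=\lceil\log_2((2N+2)\kappa)\rceil,
\]
and assume $\kappa\ge2$.

Throughout this section we normalize the problem. We replace $g_j$ by $\Lambda g_j$, append a coordinate $g_j^0\equiv0$, and rescale so that $L=D=1$. Let $\mathcal Y$ be the probability simplex in $\R^{N+1}$. Then every $g_j^r$, and every $f_i+\ip{\lambda}{g_j}$ with $\lambda\in\mathcal Y$, is convex and $1$-smooth. The vector function $h(x)=f(x)-f^*+g(x)$ satisfies $P=\max h$ and $h(x^*)\le0$.

\subsection{Integration along a chord.}
For $a,b\in X$, define the vector of Jensen gaps
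\[
J(a,b)=\tfrac12g(a)+\tfrac12g(b)-g(\tfrac{a+b}2)\ \ge 0 .
\]
Let $\varphi_j(t)=g_j(a+t(b-a))$. One gradient query gives $\varphi_j'(t)$, which is nondecreasing in $t$. The \emph{weight} of a cell $I=[t_0,t_1]$ is the vector $w_j(I)=|I|(\varphi_j'(t_1)-\varphi_j'(t_0))\ge0$. A \emph{grid} consists of one partition $\mathcal P_j$ of $[0,\frac12]$ into cells for each $j$. Given a grid, draw independent uniform points $U_{j,I}\in I$ and compute
\begin{equation}\label{eq:uV}
u=\frac1n\sum_j\sum_{I\in\mathcal P_j}|I|\,\varphi_j'(U_{j,I}),\qquad V=\frac1{n^2}\sum_j\sum_{I\in\mathcal P_j}w_j(I)^2 .
\end{equation}
This takes at most three gradient queries per cell. Put $\err=u-[g(\frac{a+b}2)-g(a)]$. Then $|\err|\le1$. The term $|I|(\varphi_j^r)'(U_{j,I})$ ranges over an interval of length $w_j^r(I)$, so Hoeffding's lemma gives
\begin{equation}\label{eq:hoef}
\E\exp(\theta\,\err^r)\le\exp(\theta^2V^r/8)\qquad\text{for all }\theta\in\R .
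\end{equation}
The next lemma bounds the computable vector $V$ by the Jensen gap.

\begin{lemma}\label{lem:grid}
Let $p\ge1$ be an integer and $J=J(a,b)$.
\begin{itemize}
\item[\textup{(a)}] The \emph{graded grid}, with nodes $t_k=k^2/(2p^2)$, $0\le k\le p$, for every $j$, has $np$ cells and satisfies $V\le14\|b-a\|^2J/(np^3)$.
\item[\textup{(b)}] An \emph{adaptive grid} with at most $5NnHp$ cells satisfies $V\le20J^2/(nHp^3)+16^{-H}$. It is built deterministically from gradient queries at its nodes.
\end{itemize}
\end{lemma}
\begin{proof}
Let $B=\|b-a\|^2\le1$. Each $\varphi_j'$ is Lipschitz, with $0\le\varphi_j''\le B$ almost everywhere. Integration by parts gives
\begin{equation}\label{eq:Jint}
2J=\frac1n\sum_j\int_0^1\min\{t,1-t\}\varphi_j''(t)\,dt\ \ge\ \frac1n\sum_j\int_0^{1/2}t\varphi_j''(t)\,dt .
\end{equation}

(a) Fix $j$ and $r$, drop them from the notation, and let $\Delta=\int_I\varphi''\le B|I|$. If $I=[t_k,t_{k+1}]$ with $k\ge1$, then $|I|\le3k/(2p^2)$, so $|I|^3\le7t_k/p^3$. Therefore
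\[
w(I)^2=|I|^2\Delta^2\le B|I|^3\Delta\le\frac{7B}{p^3}\int_It\varphi'' .
\]
On the first cell, $\Delta^2/2=\int_I(\varphi'(t)-\varphi'(0))\varphi''(t)\,dt\le B\int_It\varphi''$ and $|I|^2=1/(4p^4)$, so the same bound holds. Summing and using \eqref{eq:Jint} proves (a).

(b) For every $j$, start with the cell $[0,2^{-H}]$ and the \emph{blocks} $[2^{-k-1},2^{-k}]$, $1\le k<H$. Let $\hat J$ be $1/n$ times the total weight of all blocks. On a block $I$ we have $t\ge|I|$, so $\hat J\le2J$ by \eqref{eq:Jint}. Set $\tau=\hat J/(Hp^2)$. Within the blocks, repeatedly bisect any cell with $w_j^r(I)>\tau^r$ for some $r$.

Fix $r$. If $\tau^r=0$, as happens for $r=0$, all weights within blocks vanish in coordinate $r$. Otherwise, write the weight of a given block as $y^2\tau^r$. Its $2^i$ dyadic subcells of depth $i$ have total weight $2^{-i}y^2\tau^r$. Hence the number of its dyadic subcells with weight above $\tau^r$ is at most
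\[
\sum_{i\ge0}\min\{2^i,2^{-i}y^2\}\le4y .
\]
There are at most $nH$ blocks, and their values $y^2$ sum to $nHp^2$. By Cauchy--Schwarz, coordinate $r$ triggers at most $4nHp$ bisections. This proves the bound on the number of cells.

The bisections triggered by $r$ alone leave at most $5nHp$ cells in the blocks, each of weight at most $\tau^r$. Further bisections do not increase the sum of squared weights. Finally, $[0,2^{-H}]$ has weight at most $4^{-H}$. Thus $V^r\le5nHp(\tau^r)^2/n^2+16^{-H}$, which gives (b).
\end{proof}

We also need plain integration with a prescribed absolute error.

\begin{lemma}\label{lem:transport}
Let $x_0,a\in X$ and $\eta>0$. Suppose $g_j(x_0)$ is known for $s$ components and $g_j(a)$ is known for the others. Then $s+\nu^{1/3}(s^2/(n\eta))^{2/3}$ gradient queries suffice to compute $v$ with $\E\|v-g(a)\|_\infty\le\eta$.
\end{lemma}
\begin{proof}
We may assume $s\ge1$. For each of the $s$ components, integrate over the whole chord from $x_0$ to $a$, using one uniform point in each of $p=\lceil(\nu s/(n\eta)^2)^{1/3}\rceil$ equal cells. All weights are at most $p^{-2}$, so \eqref{eq:hoef} holds with $\bar V=s/(n^2p^3)$ in place of $V^r$. Apply Proposition \ref{prop}(ii) to the one-step processes $\pm\err^r-\theta\bar V/8$. This gives $\E\|\err\|_\infty\le\min_{\theta>0}(\nu/\theta+\theta\bar V/8)\le\sqrt{\nu\bar V}\le\eta$.
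\end{proof}

\subsection{Description of the method.}
The method carries a point $a$ together with an estimate $v$ of $g(a)$. It consists of two \emph{stages}, and each stage consists of logarithmically many \emph{phases}. Values are queried only before each stage.

Algorithm \ref{alg:phase} describes a phase. Line 5 takes an exact proximal step on the Lagrangian linearized at the snapshot, and makes no queries. Lines 7--9 correct for the linearization by sampling. The vector $\rho$ is an unbiased estimate of the linearization error of $g$ that uses no values. Line 11 moves the snapshot halfway to the epoch average. Line 12 carries the estimate of $g$ along, with a deliberate downward bias.

\begin{algorithm}[H]
\caption{$\textsc{Phase}(a,v,K)$, for an integer $K\ge4$}\label{alg:phase}
\begin{algorithmic}[1]
\State $\alpha\gets2/K$, \ $\tx_0\gets a$, \ $v_0\gets v$, \ $\hat z\gets a$, \ $\hat\lambda\gets$ the uniform vector in $\mathcal Y$
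\For{$k=0,\dots,K-1$}
\State Compute $\nabla f(\tx_k)$ and $\nabla g(\tx_k)$, and let $\ell(z)=v_k+\nabla g(\tx_k)(z-\tx_k)$
\For{$t=1,\dots,q$}
\State $(z,\lambda)\gets$ the saddle point on $X\times\mathcal Y$ of
\Statex \hspace{6em}$\ip{\nabla f(\tx_k)}{z}+\ip{\lambda}{\ell(z)}+2\alpha\|z-\hat z\|^2-8\alpha\,\mathrm{KL}(\lambda\|\hat\lambda)$
\State $y_t\gets\tx_k+\alpha(z-\tx_k)$; draw $i$, $j$ and $U\in[0,1]$ independently and uniformly
\State $\delta\gets\nabla f_i(y_t)-\nabla f_i(\tx_k)+(\nabla g_j(y_t)-\nabla g_j(\tx_k))^\top\lambda$
\State $\rho\gets\big(\nabla g_j(\tx_k+U(y_t-\tx_k))-\nabla g_j(\tx_k)\big)(y_t-\tx_k)$
\State $\hat z\gets z-\delta/(4\alpha)$; choose $\hat\lambda\in\mathcal Y$ with $\hat\lambda^r\propto\lambda^r\exp(\rho^r/(8\alpha^2))$
\EndFor
\State $\bar y_k\gets\frac1q\sum_ty_t$, \ $\tx_{k+1}\gets\frac12(\tx_k+\bar y_k)$
\State $v_{k+1}\gets v_k+u-qV/(56\alpha^2)$, with $(u,V)$ from \eqref{eq:uV} on the chord $(\tx_k,\bar y_k)$,
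\Statex \hspace{6em}using the graded grid with $p=\lceil q/n\rceil$
\EndFor
\State \Return $b=\frac12\tx_K+\frac1{2K}\sum_{k<K}\tx_k$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:stage} describes a stage. It discards the crude estimates made inside a phase and integrates again, more accurately, along a single chord. Early phases receive few epochs but fine grids, because their integration errors persist.

\begin{algorithm}[H]
\caption{$\textsc{Stage}(a,v,\Omega,\eta)$, for $1<\Omega\le\kappa$ and $1/\kappa\le\eta\le1$}\label{alg:stage}
\begin{algorithmic}[1]
\State $M\gets\lceil\log_{4/3}\Omega\rceil$, \ $a_0\gets a$, \ $v_0\gets v$
\For{$l=0,\dots,M-1$}
\State $\omega_l\gets(3/4)^{M-1-l}$, \ $K_l\gets4+\lceil\omega_l^{1/4}\sqrt{\nu/(q\eta)}\,\rceil$
\State $b_l\gets\textsc{Phase}(a_l,v_l,K_l)$, \ $a_{l+1}\gets\frac12(a_l+b_l)$
\State Compute $(u_l,V_l)$ from \eqref{eq:uV} on the chord $(a_l,b_l)$, using either
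\Statex \hspace{4em}the graded grid with $p=\lceil(14H^2/(n\omega_l\eta))^{1/3}\rceil$, or
\Statex \hspace{4em}the adaptive grid with $p=\lceil(80/(n\omega_l^2))^{1/3}\rceil$
\State $v_{l+1}\gets v_l+u_l-\sqrt{HV_l}$
\EndFor
\State \Return $a_M$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Chord integration method with $2n-s$ values}\label{alg:main}
\begin{algorithmic}[1]
\State Fix a grid type for Algorithm \ref{alg:stage}. Set $\eta_1=\kappa^{-2/3}$ (graded) or $\eta_1=\kappa^{-1/2}$ (adaptive)
\State Pick $x_0\in X$. \textbf{Query all $n$ values} and all $q$ gradients at $x_0$
\State $a\gets\arg\min_{x\in X}\ \ip{\nabla f(x_0)}{x}+\max\big(g(x_0)+\nabla g(x_0)(x-x_0)\big)$
\State Compute an estimate $v$ of $g(a)$ by Lemma \ref{lem:transport}, with accuracy $\eta_1$
\State $a'\gets\textsc{Stage}(a,v,1/\eta_1,\eta_1)$
\State \textbf{Query the values of $n-s$ components} at $a'$
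\State Compute an estimate $v'$ of $g(a')$ by Lemma \ref{lem:transport}, with accuracy $1/\kappa$
\State \Return $\textsc{Stage}(a',v',\kappa\eta_1,1/\kappa)$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis.}
We keep all inequalities coordinatewise, so that the Jensen gap of each constraint can cancel the integration error of that same constraint.

\subsubsection{One phase.}
\begin{lemma}\label{lem:phase}
Let $e=v-g(a)$. Algorithm \ref{alg:phase} makes $O(qK)$ gradient queries, and its output satisfies
\begin{equation}\label{eq:phase}
2h(b)\le h(a)+(\max e-e)+\xi
\end{equation}
for a scalar random variable $\xi$ with $\E\xi\le80\nu/(qK^2)$.
\end{lemma}
\begin{proof}
Each epoch makes $O(q)$ queries. Put $e_k=v_k-g(\tx_k)$ and
\[
\Phi^r(z,\lambda)=2\alpha^2\|z-x^*\|^2+8\alpha^2\log(1/\lambda^r)\ge0 .
\]

\emph{One iteration.} Write $\tx=\tx_k$ and $y=y_t$, and let $(\hat z_+,\hat\lambda_+)$ be the result of line 9. The optimality conditions in line 5 give
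\[
\alpha\ip{\nabla\Gamma(\tx,\lambda)}{z-x^*}+\alpha\ip{\ell(z)}{\one_r-\lambda}\le\Phi^r(\hat z,\hat\lambda)-\Phi^r(z,\lambda).
\]
Since $\|y-\tx\|\le\alpha$ and directional derivatives are monotone along a segment,
\begin{equation}\label{eq:rho}
0\le\rho^r\le\alpha\|\nabla g_j^r(y)-\nabla g_j^r(\tx)\|\le\alpha^2 .
\end{equation}
For line 9, expand $\|\hat z_+-x^*\|^2$, and bound the normalizing constant of $\hat\lambda_+$ using $\exp(t)\le1+t+t^2$ on $[0,1]$. This gives
\[
\alpha\ip{\delta}{z-x^*}+\ip{\rho}{\one_r-\lambda}\le\Phi^r(z,\lambda)-\Phi^r(\hat z_+,\hat\lambda_+)+W,\qquad W:=\frac{\|\delta\|^2}8+\frac{\ip{\lambda}{\rho^2}}{8\alpha^2}.
\]
Given the past, $\delta$ and $\rho$ have means
\[
\bar\delta=\nabla\Gamma(y,\lambda)-\nabla\Gamma(\tx,\lambda),\qquad\bar\rho=g(y)-g(\tx)-\nabla g(\tx)(y-\tx).
\]
Let $\mathcal D=\Gamma(\tx,\lambda)-\Gamma(y,\lambda)-\ip{\nabla\Gamma(y,\lambda)}{\tx-y}$. By \eqref{eq:coco} and \eqref{eq:rho}, the conditional means of $\|\delta\|^2$ and $\ip{\lambda}{\rho^2}$ are at most $2\mathcal D$ and $2\alpha^2\mathcal D$. So the conditional mean of $W$ is at most $\mathcal D/2\le(1-\alpha)\mathcal D$.

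We have $\alpha(z-x^*)=(1-\alpha)(y-\tx)+\alpha(y-x^*)$ and $\Gamma(x^*,\lambda)\le f^*$. Convexity and the definition of $\ell$ therefore give
\begin{align*}
\alpha\ip{\nabla\Gamma(y,\lambda)}{z-x^*}&\ge\Gamma(y,\lambda)-(1-\alpha)\Gamma(\tx,\lambda)-\alpha f^*+(1-\alpha)\mathcal D,\\
\alpha\ell(z)+\bar\rho&=g(y)-(1-\alpha)g(\tx)+\alpha e_k .
\end{align*}
Adding the two inequalities for $\Phi^r$ and inserting these relations, we obtain
\begin{equation}\label{eq:step}
h(y)-(1-\alpha)h(\tx)\le\Phi(\hat z,\hat\lambda)-\Phi(\hat z_+,\hat\lambda_+)+(\bar\rho-\rho)+\alpha(\max e_k-e_k)+\zeta .
\end{equation}
Here $\zeta=W-(1-\alpha)\mathcal D+\alpha\ip{\bar\delta-\delta}{z-x^*}+\ip{\rho-\bar\rho}{\lambda}$ is a scalar with nonpositive conditional mean.

\emph{Summation.} Define $S_k=\frac12g(\tx_k)+\frac1{2q}\sum_tg(y_t)-g(\tx_{k+1})$ and $S=\sum_kS_k$. Convexity of $g$ gives two lower bounds,
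\begin{equation}\label{eq:S}
S_k\ge\frac1q\sum_tJ(\tx_k,y_t)\qquad\text{and}\qquad S_k\ge J(\tx_k,\bar y_k).
\end{equation}
Convexity of $f$ gives $h(\tx_{k+1})\le\frac12h(\tx_k)+\frac1{2q}\sum_th(y_t)-S_k$. Insert \eqref{eq:step} and sum over $k$. Since $\alpha/2=1/K$ and initially $\Phi\le8\alpha^2\nu$,
\begin{equation}\label{eq:sum}
\begin{aligned}
2h(b)&\le h(\tx_K)+\frac1K\sum_{k<K}h(\tx_k)\\
&\le h(a)-S+\frac1K\sum_{k<K}(\max e_k-e_k)+\frac1{2q}\Big(8\alpha^2\nu+\sum\zeta+\sum(\bar\rho-\rho)\Big),
\end{aligned}
\end{equation}
where the last two sums run over all iterations. We spend half of $S$ on each of the two error terms that depend on $r$.

\emph{Sampling error.} Since $\rho^r\ge0$, conditionally $\E\exp(\theta(\bar\rho^r-\rho^r))\le\exp(\theta^2\E(\rho^r)^2/2)$ for $\theta>0$. By \eqref{eq:rho} and \eqref{eq:mid}, $\E(\rho^r)^2\le8\alpha^2J^r(\tx,y)$. So Proposition \ref{prop}(ii), with $\theta=1/(4\alpha^2)$, applies to the partial sums of $\bar\rho^r-\rho^r-J^r(\tx,y)$. With the first bound in \eqref{eq:S} it gives
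\[
\sum(\bar\rho-\rho)\le qS+\xi_1,\qquad\E\xi_1\le4\alpha^2\nu .
\]

\emph{Integration error.} Now let $\theta=q/(7\alpha^2)$. Line 12 says that $e_{k+1}-e_k=\err-\theta V/8$. Since $\|\bar y_k-\tx_k\|\le\alpha$ and $np^3\ge q$, Lemma \ref{lem:grid}(a) and the second bound in \eqref{eq:S} give $\theta V/4\le S_k/2$. By \eqref{eq:hoef}, Proposition \ref{prop}(ii) applies to the partial sums of $\pm\err^r-\theta V^r/8$. Hence, for all $k$,
\[
-\xi_2-S/2\le e_k-e\le\xi_2,\qquad\E\xi_2\le7\alpha^2\nu/q .
\]
In particular, $\max e_k-e_k\le\max e-e+2\xi_2+S/2$.

Substituting both estimates into \eqref{eq:sum} cancels $S$. We obtain \eqref{eq:phase} with $\xi=2\xi_2+(8\alpha^2\nu+\sum\zeta+\xi_1)/(2q)$, and $\E\xi\le20\alpha^2\nu/q=80\nu/(qK^2)$.
\end{proof}

\subsubsection{One stage.}
\begin{lemma}\label{lem:stage}
The output of Algorithm \ref{alg:stage} satisfies
\[
\E P(a_M)\le P(a)/\Omega+2\|v-g(a)\|_\infty+160\eta .
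\]
The number of gradient queries is $O(q\log\kappa+\sqrt{q\nu/\eta})$, plus $O((nH)^{2/3}(\Omega/\eta)^{1/3})$ with graded grids, or plus $O(NnH^2+NH(n\Omega)^{2/3})$ with adaptive grids.
\end{lemma}
\begin{proof}
Note that $M\le3H$ and $\omega_0\ge1/\Omega$. The query count follows by summing geometric series in $\omega_l^{1/4}$, $\omega_l^{-1/3}$ and $\omega_l^{-2/3}$.

Let $J_l=J(a_l,b_l)$ and $e_l=v_l-g(a_l)$. Both grids ensure
\begin{equation}\label{eq:rel}
2\sqrt{HV_l}\le\omega_lJ_l+\eta/H .
\end{equation}
For the graded grid, Lemma \ref{lem:grid}(a) and the arithmetic-geometric mean inequality bound the left side by $\omega_lJ_l+14H/(\omega_lnp^3)$. For the adaptive grid, Lemma \ref{lem:grid}(b) bounds it by $\sqrt{80/(np^3)}\,J_l+2\sqrt H\,4^{-H}$, and we use $H^{3/2}\le2^H$ and $2^{-H}\le\eta/4$.

By \eqref{eq:hoef}, the event $|\err_l^r|>\sqrt{HV_l^r}$ has conditional probability at most $2\exp(-2H)$. Since $|\err_l|\le1$, the variable $\xi'=\sum_l\max[\,|\err_l|-\sqrt{HV_l}\,]_+$ has mean at most $3H(2N+2)4^{-H}\le2\eta$. Line 6 and \eqref{eq:rel} give, for all $l$,
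\[
-\xi'-3\eta-\sum_{i<M}\omega_iJ_i\ \le\ e_l-e_0\ \le\ \xi' .
\]
Therefore $\max e_l-e_l\le\Psi:=2\|e_0\|_\infty+2\xi'+3\eta+\sum_i\omega_iJ_i$, and $\Psi\ge0$.

Let $\xi_l$ be the variable of Lemma \ref{lem:phase} in phase $l$, so that $\E\xi_l\le80\eta/\sqrt{\omega_l}$. Then
\[
h(a_{l+1})\le\tfrac12h(a_l)+\tfrac12h(b_l)-J_l\le\tfrac34h(a_l)+\tfrac14\Psi+\tfrac14\xi_l-J_l .
\]
Unrolling this recursion and using $\sum_l\omega_l\le4$ yields
\[
h(a_M)\le(\tfrac34)^Mh(a)+\Psi-\sum_l\omega_lJ_l+\tfrac14\sum_l\omega_l\xi_l .
\]
The Jensen gaps cancel those in $\Psi$. Take the largest coordinate and then the expectation. The claim follows from $P(a)\ge0$ and $\sum_l\sqrt{\omega_l}\le7.5$.
\end{proof}

\subsubsection{Gradient complexity.}
\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold and let $s\in\{0,\dots,n\}$. Algorithm \ref{alg:main}, run with $325\kappa$ in place of $\kappa$ and with the better grid type, returns an $\epsilon$-solution. It makes $2n-s$ value queries and
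\[
O\Big(q\log\kappa+\sqrt{q\kappa\nu}+\nu^{1/3}\Big(\frac{s^2\kappa}n\Big)^{2/3}+R\Big)
\]
gradient queries, where the constant is absolute and
\[
R=\min\big\{(nH)^{2/3}\kappa^{4/9},\ \ NnH^2+NHn^{2/3}\kappa^{1/3}\big\}.
\]
\end{theorem}
\begin{proof}
It suffices to show that running with parameter $\kappa$ gives $\E P\le325/\kappa$. Let $\underline h$ be the linearization of $h$ at $x_0$, so that $\underline h\le h\le\underline h+\frac12$ on $X$. Line 3 minimizes $\max\underline h$. Hence $P(a)\le\max\underline h(x^*)+\frac12\le\frac12$. Lemmas \ref{lem:transport} and \ref{lem:stage} give $\E P(a')\le163\eta_1$. Applying them again, conditionally on $a'$, bounds the expected final error by $(163+2+160)/\kappa$.

With graded grids, $\Omega/\eta=\kappa^{4/3}$ in both stages. With adaptive grids, $\Omega=\kappa^{1/2}$ in both stages. By Lemma \ref{lem:stage}, these choices give the two expressions in $R$. Line 4 costs at most $n+\nu^{1/3}(n/\eta_1)^{2/3}$, which is covered in either case because $\nu\le H$. Line 7 contributes the term containing $s$.
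\end{proof}

\begin{remark}
For every $N$, the term $R$ is $o(\sqrt\kappa)$ as $\epsilon\to0$. For fixed $N$, Young's inequality gives $R=O(n\log^6\kappa+\sqrt{n\kappa})$. The theorem counts queries. As in \cite{ZL}, the subproblem in line 5 of Algorithm \ref{alg:phase} is assumed to be solved exactly, and it costs more arithmetic than the projections in \cite{GB}. For $N=1$ it is a one-dimensional concave maximization in which each evaluation is a projection onto $X$.
\end{remark}

\section{Lower complexity bounds.}\label{sec:lower}
We now drop the normalization. The lower bounds use a single constraint and a known linear objective. A method with $2n-1$ values may choose adaptively which component to evaluate only once. The instance must therefore keep the solution far from the first evaluation points of \emph{all} components.

\subsection{The hard instance.}
Let $d=4n+1$ and $A=4d$, and let $X$ be the probability simplex with coordinates $x_0,\dots,x_d$. For an integer $p\ge1$, split $(\frac12,\frac34)$ into open intervals $I_1,\dots,I_p$ of length $1/(4p)$. Let $T_l(t)=\operatorname{dist}(t,\R\setminus I_l)$, so that $\int T_l=1/(64p^2)$. Define
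\begin{align*}
f(x)&=\sum_{i=0}^dc_ix_i,\qquad c_i=-A\Big(2i-\frac{i^2}{2d}\Big),\\
g_j(x)&=\sum_{i=0}^d\Big(Aix_i+\frac{x_i^2}2+\sum_{l=1}^p\sigma_{j,i,l}\int_0^{x_i}T_l(t)\,dt\Big)-\beta_j .
\end{align*}
The $\sigma_{j,i,l}$ are uniform signs, $k$ is uniform on $\{1,\dots,4n\}$, and $\beta_1,\dots,\beta_{n-1}$ are uniform on $[-Q,Q]$ with $Q=2n^2Ad$. All of these are independent. The last offset $\beta_n$ is determined by $\frac1n\sum_j\beta_j=Ak$. Since $|T_l'|\le1$, each $g_j$ is convex and $2$-smooth on the whole space.

\begin{lemma}\label{lem:inst}
Let $z=\frac1{64np^2}\sum_{j,l}\sigma_{j,k,l}$. Assumption \ref{ass} holds with $\Lambda=4$, so that $LD^2=16$. The optimal value depends only on $(k,z)$, lies in $[c_k,c_k+2]$, and satisfies $\partial f^*/\partial z\ge\frac12$.
\end{lemma}
\begin{proof}
Let $x(t)=(1-t)\one_k+t\one_{k-1}$. For $t\in[0,\frac14]$,
\[
g(x(t))=\tfrac12+z-(A+1)t+t^2 .
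\]
Since $|z|\le1/64$, this has a root $t^*\in(0,1/A)$. Put $x^*=x(t^*)$. Write $c_{k-1}-c_k=A\mu$, where $\mu\in(1,2)$, and set $\lambda^*=A\mu/(A+1-2t^*)\in(\frac12,2)$.

The partial derivatives of $\Gamma(\cdot,\lambda^*)$ at $x^*$ are $\pi_i+\lambda^*x_i^*$, where $\pi_i=c_i+\lambda^*Ai$. We have $\pi_{k-1}-\pi_k=\lambda^*(1-2t^*)\in(0,2)$, so the derivatives at $k-1$ and $k$ are equal. The second differences of $\pi$ equal $4$. Hence $\pi_i\ge\pi_k+2$ for $i>k$, and $\pi_i\ge\pi_{k-1}+4$ for $i<k-1$. All other derivatives are thus at least as large, so $x^*$ minimizes $\Gamma(\cdot,\lambda^*)$ on $X$. As $g(x^*)=0$, the pair $(x^*,\lambda^*)$ is a saddle point. Finally, $f^*=c_k+A\mu t^*$, and implicit differentiation gives $\partial f^*/\partial z=\lambda^*$.
\end{proof}

Fix a deterministic method. After it has produced its output $\hat x$, append one value query at $\one_0$ for each component that it never evaluated. Let $j^\circ$ be the last component to receive its first value query. The \emph{early history} is everything up to the choice of that query, excluding its answer.

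\begin{lemma}\label{lem:hide}
If $\mathcal K$ is a set of at most $n$ indices determined by the early history, then $\Pr(k\in\mathcal K)\le\frac12$.
\end{lemma}
\begin{proof}
Let $\beta_{-j}$ be the offsets other than $\beta_j$. Gradients do not depend on the offsets. So the event $\{j^\circ=j\}$, and the early history on that event, are functions of $(\sigma,\beta_{-j})$.

Let $\Pr_i$ denote probability given $k=i$. For $j=n$, the law of $(\sigma,\beta_{-j})$ under $\Pr_i$ does not depend on $i$. For $j<n$, condition on the offsets other than $\beta_j$ and $\beta_n$. Then $\beta_n$ is uniform on an interval of length $2Q$, and changing $i$ shifts this interval by at most $nAd$. So the laws of $(\sigma,\beta_{-j})$ under $\Pr_i$ and $\Pr_1$ are within $nAd/(2Q)=1/(4n)$ in total variation. Therefore
\[
\Pr(k\in\mathcal K)\le\frac1{4n}\sum_{i=1}^{4n}\sum_{j=1}^n\Big({\Pr}_1(j^\circ=j,\ i\in\mathcal K)+\frac1{4n}\Big)\le\frac14+\frac14 .\qedhere
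\]
\end{proof}

\subsection{The trade-off between values and gradients.}
We use one published bound \cite[Theorem 7]{WS}. For $n\ge2$ and any randomized algorithm, there is, in sufficiently large dimension, an average of $n$ convex $\gamma$-smooth functions on a ball of radius $B$ for which expected error below $\epsilon$ requires $\Omega(\sqrt{n\gamma B^2/\epsilon})$ component queries. Each query may return both a value and a gradient. The functions constructed there are convex and $\gamma$-smooth on the whole space.

\begin{theorem}\label{thm:lower}
Fix $n\ge1$ and $D,L_g,\Lambda>0$. Consider the instances with $N=1$ and a known linear objective, in all dimensions, so that $L=\Lambda L_g$.
\begin{itemize}
\item[\textup{(a)}] A method with fewer than $n$ value queries has $\E P(\hat x)\ge LD^2/32$ on some instance, however many gradient queries it makes.
\item[\textup{(b)}] Let $0\le s\le n$. If a method finds an $\epsilon$-solution of every instance with at most $2n-s$ value queries and $G$ gradient queries, then, for an absolute constant $c>0$,
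\[
G+n\ge c\Big(\sqrt{n\kappa}+\Big(\frac{s^2\kappa}n\Big)^{2/3}\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Rescaling $x$, $f$ and $g$ gives the hard instance any prescribed $D$, $L_g$ and $\Lambda$. By conditioning on the random choices of the method, it suffices to bound the average error of a deterministic method on that instance. By \eqref{eq:P}, we may bound $|f(\hat x)-f^*|$ instead of $P(\hat x)$.

(a) Here $\hat x$ is part of the early history. The $c_i$ are at least $A\ge20$ apart, so $\mathcal K=\{i:|f(\hat x)-c_i|\le3\}$ has at most one element. By Lemmas \ref{lem:inst} and \ref{lem:hide}, $|f(\hat x)-f^*|\ge1$ with probability at least $\frac12$. Thus $\E P(\hat x)\ge\frac12=LD^2/32$.

(b) We first prove the term containing $s$, for $s\ge1$. Let $s'=\lceil s/2\rceil$ and $p=\lfloor2G/s'\rfloor+1\le2(G+s)/s'$. At most $n-s/2$ components are evaluated more than once. After the appended queries, at least $s'$ components therefore have exactly one value query.

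Let $\mathcal K$ be the set of indices $i$ such that the first value query of some component has $x_i>\frac12$. A point of the simplex has at most one such coordinate, so $|\mathcal K|\le n$. The set $\mathcal K$ is determined by the early history. By Lemma \ref{lem:hide}, $k\notin\mathcal K$ with probability at least $\frac12$. We work on this event.

Call $\sigma_{j,k,l}$ \emph{hidden} if component $j$ has exactly one value query and none of its gradient queries has $x_k\in I_l$. At least $s'p-G\ge s'p/2$ signs are hidden. The single value query to such a component has $x_k\le\frac12$, so no oracle answer involves a hidden sign. By induction over the queries, flipping hidden signs leaves the whole transcript unchanged. Hence, conditionally on $\beta$, the transcript and the other signs, the hidden signs are independent and uniform, while $\hat x$ and $k$ are fixed.

Let $Z$ be the sum of the hidden signs, and regard $f^*$ as a function of $Z$. H\"older's inequality and $\E Z^4\le3(\E Z^2)^2$ give $\E|Z|\ge\sqrt{s'p/6}$. By the symmetry of $Z$ and Lemma \ref{lem:inst}, conditionally,
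\[
\E|f(\hat x)-f^*(Z)|\ge\tfrac12\E|f^*(Z)-f^*(-Z)|\ge\frac{\E|Z|}{128np^2}.
\]
Removing the conditioning, we obtain for an absolute constant $c'>0$
\[
\epsilon\ge\E P(\hat x)\ge\frac{\sqrt{s'}}{256\sqrt6\,np^{3/2}}\ge\frac{c'LD^2s^2}{n(G+s)^{3/2}} .
\]
Thus $G+n\ge(c's^2\kappa/n)^{2/3}$.

For the term $\sqrt{n\kappa}$, let $F=\frac1n\sum_jF_j$ have convex $L_g$-smooth components, and minimize it over the centered ball of radius $B=D/3$. With $n$ queries at the origin we can find $C$ such that $|F|<CB$ on the ball. Consider minimizing $Ct$ over $\|x\|\le B$, $|t|\le B$, subject to the constraint with components $F_j(x)-Ct$. Here $\lambda^*=1$. With $\Lambda=2$ we have $P(x,t)\ge F(x)-\min F$, and other values of $\Lambda$ follow by rescaling the objective. The method therefore minimizes $F$ with at most $G+3n$ queries, and \cite[Theorem 7]{WS} gives $G+3n=\Omega(\sqrt{n\kappa})$. For $n=1$, use that theorem with two components and merge them.
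\end{proof}

The values and gradients of the simplex instance are bounded on $X$ in terms of $n$ alone. So the exponent $2/3$ for $2n-1$ values does not rely on Lipschitz constants that grow as $\epsilon\to0$.

\begin{corollary}\label{cor}
Fix $N$. Let $m\le n$ and $\kappa\ge Cn\log^6\kappa$, where $C$ is a sufficiently large constant. For every $0\le s\le n$, the optimal worst-case number of gradient queries for \eqref{eq:prob}, given $L$, $D$ and a budget of $2n-s$ value queries, is
\[
\Theta\Big(\sqrt{n\kappa}+\Big(\frac{s^2\kappa}n\Big)^{2/3}\Big).
\]
\end{corollary}
\begin{proof}
In this range, $q\log\kappa$ and the second expression in $R$ are $O(\sqrt{n\kappa})$, so Theorem \ref{thm:upper} gives the upper bound. For the lower bound, pad the instances of Theorem \ref{thm:lower} with zero constraints and note that $n\le\frac c2\sqrt{n\kappa}$.
\end{proof}

\section{Conclusion.}\label{sec:con}
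We determined how many constraint values finite-sum function constrained convex optimization requires. One pass is needed to solve the problem at all, and it gives the rate $\epsilon^{-2/3}$. Two complete passes give the optimal rate $\epsilon^{-1/2}$, and omitting a single evaluation loses it. For a fixed number of constraints, the trade-off between these budgets is tight up to constants in the range of Corollary \ref{cor}. When $N$ grows, we have not shown that the factors $\nu$ or the lower-order term $R$ are necessary. We also leave open the corresponding trade-offs for strongly convex objectives and for an unknown multiplier bound $\Lambda$.

\end{document}
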